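# INCIDENCE-STRUCTURED FACTORS ARE IDENTIFIABLE WITHOUT THE INCIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incidence-structured factor model assembles $D$ latent modes from the hyperedges of a given hypergraph and observes every site through an unknown invertible map. Replacing the hypergraph by its clique expansion can destroy identifiability. We ask what is lost when no structural input is given at all. For dense random hypergraphs with generic amplitudes, the identifiability threshold does not move. Let there be $M$ hyperedges, of which the largest mode owns $m$, and put $L^\star=\max\{M/(D-1),\,m\}$. With $(1+\epsilon)L^\star$ sites, the observed law has a unique explanation with at most $M$ hyperedges. It determines every hyperedge, its mode, and the latents up to permutation, scaling and translation. With $(1-\epsilon)L^\star$ sites, the latents are not identifiable even when the hypergraph and its assignment are given. For fixed hypergraphs that pass a rank test, we also show that the clique expansion generically suffices once every mode has two hyperedges. Identification without the hypergraph is a population statement, and it can require exponentially precise data.

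## 1 INTRODUCTION

Latent causal discovery needs latent coordinates that the data determine. Anonymous (2026) obtain them from memberships. Their spatial factor writes every mode as a weighted union of units, the hyperedges of a known hypergraph on the sites. They prove identifiability from anchor and bridge sites, and for one cyclic family without anchors. They also exhibit two hypergraphs that share a pairwise operator and an observed law but carry different latents.

These results treat the hypergraph as an input and compare it with a weaker input. The memberships also leave a trace in the data, because every loading is a subset sum of the amplitudes of one mode. We ask whether this trace can replace the input altogether.

Two unknowns hide the trace. The observed law reveals the factor only up to an invertible mixing of its columns and a separate gain at every site. The data thus amount to $L$ points of the projective space $\mathbb P^{D-1}$, known up to a projective map. No loading is observed, and a competing model may use any hypergraph.

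We show that these points determine the whole model as soon as a parameter count allows it. For $D$ modes of equal size, slightly more than $M/(D-1)$ sites determine all $M$ units. The hypergraphs in question have no anchors, and their factors have no zero entries. Our contributions are:

- A sharp threshold on random hypergraphs, which is the same whether the incidence is given or unknown (Theorem 1);
- Deterministic conditions under which the observed law determines the latents and the incidence (Theorem 2), and a condition under which the pairwise operator suffices (Theorem 3);
- A construction showing that generic amplitudes and exponential precision can be necessary when the incidence is unknown (Proposition 1).

## 2 RELATED WORK

**Identifiable factor models.** Lyu & Fu (2022) reduce post-nonlinear mixtures to linear ones, and we use the version of this reduction proved by Anonymous (2026). The remaining linear ambiguity is commonly removed through zeros of the loading matrix, such as anchor features or unique children (Moran & Krishnan, 2026; Kim & Zhou, 2026). The factors of Theorem 1 are strictly positive.

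**Unknown gains and unknown binary factors.** Li et al. (2016) identify $L$ gains from $D$ snapshots on a known generic $L\times M$ dictionary when $L>M$ and $(L-1)/(L-M)\le D\le M$. Our dictionary is unknown and binary, and it may have more columns than rows. Binary factors are identified by Slawski et al. (2013) and Kueng & Tropp (2019) when the data reveal their span. Behr & Munk (2017) need only one mixture, whose values they observe without gains. We observe a $D$-dimensional subspace of the span, with every coordinate rescaled.

**Rigidity and webs.** The closest result in spirit is that of Gortler et al. (2019): generic distances that determine a point configuration still do so when the graph is withheld. Our comparison of tangent spaces follows the method of Connelly (2005). Our second-order step is modeled on the fact that $n+2$ hypersurface foliations in general position in dimension $n$ have at most one linearization up to projective maps (Pirio, 2008; Goldberg & Lychagin, 2008). We need, and prove, a version that holds on every subspace of bounded codimension.

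**Spans of random binary vectors.** Odlyzko (1988) and Kahn et al. (1995) show that the span of random sign vectors typically contains no further sign vector. Appendix B.4 proves a statement of this kind for 0/1 vectors under an arbitrary rescaling of the coordinates shared by the modes.

## 3 PROBLEM SETUP

**Factors.** An incidence is a matrix $H\in\{0,1\}^{L\times M}$ whose rows are sites and whose columns are units. An assignment $\sigma:[M]\to[D]$, with $D\ge2$, splits the units into sets $S_d$ of sizes $m_d\geq1$. We write $H_d$ for the columns in $S_d$, $U_d$ for their real span, and $\xi_{[d]}$ for the restriction of $\xi\in\mathbb R^M$ to $S_d$. Put

$$A(\xi)_{ed}=\xi_e\,\mathbf 1[\sigma(e)=d],\qquad F(\xi)=HA(\xi).$$

The factor is $F=F(\alpha)$ for amplitudes $\alpha\in\mathbb R^M_{>0}$, and $F_v$ is its row at site $v$. We call $\alpha$ *generic* when its entries are algebraically independent over $\mathbb Q$. Almost every $\alpha$ is generic.

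**Observations.** The model is

$$X_v^{(t)}=g_v\big(F_vZ^{(t)}\big)+\varepsilon_v^{(t)},\qquad v\in[L],\ t\in[T].$$

This is the unsmoothed model of Anonymous (2026), with unit weights absorbed into $\alpha$ and degree normalization absorbed into $g_v$. Unassigned units affect only that normalization, so we omit them. We keep the assumptions of that paper:

- The noise is independent across sites and times and independent of $Z$. Its law is shared by all models, and its characteristic function is nonzero almost everywhere.
- Every $g_v$ is a $C^2$ diffeomorphism of $\mathbb R$, $F$ has rank $D$, and $Z^{(t)}$ has full support.

Two models are *equivalent* when they give the same law to $X^{(1:T)}$. Hats mark the competing model.

**Affine reduction.** Call $F$ *indecomposable* when its rows cannot be split into two nonempty sets whose spans meet only in zero. Let $F$ be indecomposable and have no zero row. By Lemma 2 and Theorem 3 of Anonymous (2026), which do not use the incidence, every equivalent model satisfies

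$$\hat F=\operatorname{diag}(c)\,FJ,\qquad Z^{(1:T)}\overset d=\big(J\hat Z^{(t)}+z_0\big)_{t\in[T]},\tag{1}$$

with $J$ invertible and every $c_v\ne0$. Conversely, a factor $\hat F$ of this form yields an equivalent model through $\hat Z=J^{-1}Z$ and $\hat g_v(y)=g_v(y/c_v)$.

**Identifiability target.** A competitor with $LD$ singleton units can represent any nonnegative factor, so the number of units must be limited. We say that a model is *determined by its observed law* when every equivalent model with at most $M$ units satisfies the following, after relabeling its modes and units:

- $\hat H=H$ and $\hat\sigma=\sigma$;
- each $\hat\alpha_{[d]}$ is a multiple of $\alpha_{[d]}$;
- (1) holds with a diagonal $J$.

The number $M$ then need not be known, because it is the least number of units that explains the law.

## 4 IDENTIFIABILITY WITHOUT THE INCIDENCE

The proofs are in Appendices A to C. Fix $D\ge2$ and $p\in(0,1)$. Let $H$ have independent Bernoulli$(p)$ entries, and let $\sigma$ be deterministic. Let $M\to\infty$ with

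$$m_d/M\to\mu_d,\qquad \mu_1\ge\dots\ge\mu_D>0,\qquad L/M\to\lambda\in(0,\infty).$$

**Theorem 1** (One threshold for known and unknown incidences)**.** *Put $\lambda^\star=\max\{1/(D-1),\,\mu_1\}$. With probability tending to one, the following holds for all models on $(H,\sigma)$ with generic amplitudes.*

*(a) If $\lambda>\lambda^\star$, the model is determined by its observed law.*

*(b) If $\lambda<\lambda^\star$, some equivalent model has fewer than $M$ units. Moreover, for every sufficiently small $t$, some equivalent model on the same $(H,\sigma)$ has latents $\hat Z_2=Z_2-tZ_1$ and $\hat Z_d=Z_d$ for $d\neq2$.*

The ambiguity in (b) changes the latent law. If $Z$ has a diagonal covariance and $t\neq0$, then $\hat Z$ does not, so no monomial affine map relates them. Above the threshold, the latent causal graph is identified whenever Proposition 2 of Anonymous (2026) applies.

**The two terms.** After its gain is removed, a site supplies $D-1$ numbers, and these must account for $M$ amplitudes. A mode with more units than there are sites can absorb any small change of its footprint. Theorem 1 shows that there is asymptotically no third obstruction, although all $LM$ incidence entries are unknown.

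**Deterministic conditions.** The first-order changes of gains, amplitudes and latent coordinates form the space

$$\mathcal T=\{\operatorname{diag}(\gamma)F+F(\xi)+FB:\ \gamma\in\mathbb R^L,\ \xi\in\mathbb R^M,\ B\in\mathbb R^{D\times D}\}.$$

Let $\mathbb R^M_0$ be the vectors with sum zero. A subspace $Y\subseteq\mathbb R_0^M$ *moves* site $v$ when $F(\xi)_v\notin\mathbb RF_v$ for some $\xi\in Y$. Put $r_0=D^2+2+2^{D^2+1}$.

**Theorem 2** (Identification against every incidence)**.** *Let $(H,\sigma)$ satisfy the following for all generic amplitudes.*

*(R0)* Separation. *Every $H_d$ has independent columns and distinct nonzero rows, and $\dim(U_d+U_{d'})>m_d+Dr_0$ for $d\ne d'$.*

*(R1)* First order. *If $\operatorname{diag}(\gamma)F+F(\xi)+FB=0$, then $\gamma$ is constant and $B$ is diagonal.*

*(R2)* Second order. *Let $Y$ have codimension at most $D^2$ in $\mathbb R_0^M$. Let $\gamma:Y\to\mathbb R^L$ be linear, with $\operatorname{diag}(\gamma(\xi))F(\xi)\in\mathcal T$ for all $\xi\in Y$. Then the forms $\gamma_v$ coincide on the sites that $Y$ moves.*

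*Then, for generic amplitudes, every equivalent model with at most $M$ units satisfies (1) with a monomial $J$. Suppose that in addition:*

*(R3)* Binary spans. *If matrices $\hat H_d\in\{0,1\}^{L\times m_d}$ have column spans $\operatorname{diag}(c)U_d$, for one $c$ without zero entries and all $d$, then every $\hat H_d$ is a column permutation of $H_d$.*

*Then the model is determined by its observed law.*

A competitor that matches one generic amplitude vector matches all nearby ones. It has no spare parameters, so the two families share a tangent space. Condition (R2) then prevents the gains from varying with the amplitudes, apart from a bounded number of directions. With the gains fixed, mixing two modes costs extra units by (R0).

### 4.1 WHEN THE PAIRWISE OPERATOR SUFFICES

The pairwise operator of a hypergraph is $H\Delta H^\top$, where the positive diagonal matrix $\Delta$ holds the unit weights divided by the unit sizes. The next result applies at every size. Its hypothesis is the rank test of Li et al. (2017), which Anonymous (2026) use for their cyclic family.

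**Theorem 3** (Two units per mode)**.** *Let $H$ have independent columns, let every mode have at least two units, and let $\alpha$ be generic. Suppose that the columns of $\operatorname{diag}(c)F$ lie in the span of $H$ only for constant $c$. Then every equivalent model with $M$ units and the same pairwise operator satisfies (1) with a monomial $J$.*

The six-site pair of Anonymous (2026) meets every hypothesis except that each mode has one unit, and its ambiguity holds for all amplitudes. The requirement of two units therefore cannot be dropped.

## 5 WHAT THE INCIDENCE STILL PROVIDES

An unknown incidence can store binary digits. Let $E_{ij}$ denote the matrix units and put $J_1=I+E_{21}$, so that the first column of $FJ_1$ is $F_{\cdot1}+F_{\cdot2}$. Let $b$ be the largest entry of this column.

**Proposition 1** (Precision)**.** *For every factor $F$:*

*(a) Some factor with at most $M$ units differs from $FJ_1$ only in its first column, by at most $2^{-m_1}b$ per entry. If all amplitudes equal one and $2^{m_1}>M$, it can be chosen equal to $FJ_1$.*

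*(b) If $H$ has independent columns and least singular value $s_{\min}$, every factor on $H$ has Frobenius distance at least $s_{\min}\|\alpha_{[2]}\|_2$ from $FJ_1$.*

Part (a) shows that Theorem 1(a) fails for some amplitudes. It also bounds what samples can reveal. Take identity observation maps, standard Gaussian noise and $\mathbb E(Z_1^{(t)})^2\le1$. On $N$ sequences, the true model and the competitor with latents $J_1^{-1}Z$ have Kullback–Leibler divergence at most $NTLb^24^{-m_1}/2$. Telling them apart therefore takes exponentially many observations in $m_1$ when $L$ and $b$ are polynomial in $m_1$. By (b), a given well-conditioned incidence excludes this approximation.

## 6 CONCLUSION

For dense random hypergraphs and generic amplitudes, the observed law determines the memberships at the same threshold at which given memberships determine the latents. The result is asymptotic, with a fixed number of large modes. It does not cover sparse hypergraphs, and it supplies no efficient estimator. Proposition 1 indicates that, in this regime, the case for supplying memberships rests on statistical precision.

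## A PROOF OF THEOREM 2

By (R0), all entries of $F$ are positive. If $Fz=0$ with $z\ne0$, then $B=z\mathbf 1^\top$ violates (R1), so $F$ has rank $D$. A decomposition of $F$ would give a projection $B$ with $FB=\operatorname{diag}(\gamma)F$ and $\gamma$ nonconstant, which also violates (R1). Hence an equivalent model with $\hat M\le M$ units satisfies

$$\hat F(\hat\alpha)=\operatorname{diag}(c)F(\alpha)J.\tag{2}$$

The argument below uses only this identity.

**Moving the amplitudes.** Extend $\alpha$ to a transcendence basis $(\alpha,\beta)$ of the subfield of $\mathbb R$ generated by the entries of $\alpha,\hat\alpha,c,J$. Take a primitive element of this field over $\mathbb Q(\alpha,\beta)$. It is a simple root of its minimal polynomial, so the implicit function theorem continues it analytically in $(\alpha,\beta)$. This defines a ring homomorphism from the field to analytic germs. The identity (2) has integer coefficients and is preserved. Holding $\beta$ fixed, we obtain analytic functions $\hat\alpha(\alpha'),c(\alpha'),J(\alpha')$ that satisfy (2) for all $\alpha'$ near $\alpha$ and take the given values at $\alpha$.

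Put $C(\alpha')=\operatorname{diag}(c_v(\alpha')/c_v)$ and $\Lambda(\alpha')=J(\alpha')J^{-1}$. Then

$$C(\alpha')F(\alpha')\Lambda(\alpha')\in\mathcal L:=\{\operatorname{diag}(c)^{-1}\hat F(\zeta)J^{-1}:\zeta\in\mathbb R^{\hat M}\},\tag{3}$$

and $\mathcal L$ is a fixed linear space. Let $\operatorname{diag}(\gamma(\xi))$ and $B(\xi)$ be the derivatives of $C$ and $\Lambda$ at $\alpha$ in direction $\xi$. Differentiating (3) gives

$$\operatorname{diag}(\gamma(\xi))F+F(\xi)+FB(\xi)\in\mathcal L.\tag{4}$$

**The tangent spaces agree.** Let $\mathcal O$ be the space of all matrices $\operatorname{diag}(\gamma)F+FB$. By (R1) and the injectivity of $H_d$, we have $F(\xi)\in\mathcal O$ exactly when every $\xi_{[d]}$ is a multiple of $\alpha_{[d]}$. Thus $\dim\mathcal T=\dim\mathcal O+M-D$.

The intersection $\mathcal L\cap\mathcal O$ contains the $D$ independent matrices $FJE_{dd}J^{-1}$. Thus $\dim(\mathcal O+\mathcal L)\le\dim\mathcal O+\hat M-D$. By (4), $\mathcal T\subseteq\mathcal O+\mathcal L$. It follows that $\hat M=M$ and $\mathcal L\subseteq\mathcal T$.

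**The gains are nearly fixed.** Let $Y=\{\xi\in\mathbb R_0^M:B(\xi)=0\}$. For $\xi\in Y$, differentiate (3) twice along $\alpha+t\xi$. Since $F(\cdot)$ is linear and $\Lambda'=0$ at $t=0$, we get

$$C''F+F\Lambda''+2\operatorname{diag}(\gamma(\xi))F(\xi)\in\mathcal L\subseteq\mathcal T.$$

The first two terms lie in $\mathcal T$. By (R2), the forms $\gamma_v|_Y$ coincide on the moved sites.

If $v$ is not moved, the form $\xi\mapsto F_{v2}F(\xi)_{v1}-F_{v1}F(\xi)_{v2}$ annihilates $Y$. Its coefficient vector on $S_1$ is a positive multiple of row $v$ of $H_1$. These distinct binary rows therefore lie in a space of dimension at most $D^2+1$. By Lemma 1(a) below, there are at most $2^{D^2+1}$ of them. Hence $Y'=\{\xi\in Y:\gamma(\xi)=0\}$ has codimension at most $r_0$ in $\mathbb R^M$.

**The mixing is monomial.** For $\xi\in Y'$, (4) gives $F(\xi)\in\mathcal L$. This says that $\operatorname{diag}(c)\sum_{d'}J_{d'd}H_{d'}\xi_{[d']}\in\hat U_d$ for every $d$. Therefore

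$$\hat m_d\ \ge\ \dim\sum_{d':\,J_{d'd}\ne0}U_{d'}\ -\ r_0 .$$

Since $J$ is invertible, we can relabel the competing modes so that its diagonal has no zero. If $J$ had a nonzero entry off the diagonal, summing over $d$ and using (R0) would give $\hat M>M$. So $J$ is diagonal, which proves the first claim.

**The units agree.** The first claim applies at every generic $\alpha'$ near $\alpha$. These points are dense, so $J(\alpha')$ is diagonal near $\alpha$. By rescaling the blocks of $\hat\alpha(\alpha')$, we may take $J(\alpha')$ constant. Now $B(\xi)=0$ and $Y=\mathbb R_0^M$. This space moves every site, because $F$ is positive and $Y+\mathbb R\alpha$ contains $(\alpha_{[1]},0,\dots,0)$. By (R2), $\gamma(\xi)$ is a constant vector for each $\xi\in Y$.

Since $F\in\mathcal L$, (4) now gives $F(\xi)\in\mathcal L$ for all $\xi\in\mathbb R^M$. Thus $\operatorname{diag}(c)U_d\subseteq\hat U_d$. As $\hat M=M$, equality holds and $\hat m_d=m_d$. By (R3), we may assume $\hat H_d=H_d$. Then (2) reads $F(\xi)=\operatorname{diag}(c)F$ with $\xi_{[d]}=\hat\alpha_{[d]}/J_{dd}$. By (R1), $c$ is constant, and so $\hat\alpha_{[d]}$ is a multiple of $\alpha_{[d]}$. □

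## B PROOF OF THEOREM 1

Put $q=\max(p,1-p)$. We write w.h.p. for "with probability tending to one". Appendices B.2 to B.4 verify (R0) to (R3) for $\lambda>\lambda^\star$, which proves part (a). Auxiliary constants are local to each subsection.

### B.1 Two lemmas

**Lemma 1** (Binary vectors)**.** *(a) Over any field, an $r$-dimensional subspace of $m$-space contains at most $2^r$ binary vectors. It contains a Bernoulli$(p)$ vector with probability at most $q^{m-r}$.*

*(b) Let $\mathcal P$ be an $r$-dimensional space of real vector-valued functions of degree at most six on $\{0,1\}^M$. Take $n$ independent Bernoulli$(p)$ vectors, where $(1-q)^6n\ge2r$. Some nonzero member of $\mathcal P$ vanishes at all of them with probability at most $\exp(-(1-q)^6n/8)$.*

*Proof.* Part (a) is the observation of Odlyzko (1988) that some $r$ coordinates determine the others.

For (b), write a nonzero function in multilinear form and choose a monomial of top degree. Every assignment of the other variables leaves a nonzero function of at most six bits. The function is therefore nonzero with probability at least $(1-q)^6$. Expose the vectors in turn. While the subspace vanishing at the exposed vectors is nonzero, the next vector lowers its dimension with at least this probability. The Chernoff bound finishes the proof. □

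By (a), a Bernoulli matrix with $a$ rows and $a'\ge a$ columns has rank $a$ except with probability $aq^{a'-a}$. Also, the rows of each $H_d$ are distinct and nonzero except with probability $L^2q^{m_d}$. In particular, $F$ is positive w.h.p.

**Lemma 2** (Rank by specialization)**.** *Let $V_0$ be a set of sites, and let integers $0\le n_d\le\min(|V_0|,\,m_d-\sqrt M)$ satisfy $\sum_dn_d\le(D-1)|V_0|$. W.h.p., for all generic $\alpha$, the forms*

$$\xi\mapsto F(\alpha)_{vd'}F(\xi)_{vd}-F(\alpha)_{vd}F(\xi)_{vd'},\qquad v\in V_0,\ d\ne d',\tag{5}$$

*have rank at least $\sum_dn_d$. Together with any two distinct coordinates of $\xi$, they have rank at least $\sum_dn_d+2$.*

*Proof.* Fix sets $W_d\subseteq V_0$ of sizes $n_d$ with empty common intersection. This is possible because their complements have total size at least $|V_0|$. By Lemma 1(a) and a union bound, w.h.p. the rows of $H_d$ in $W_d$ are independent even after any two columns are deleted, and no other row of $H_d$ lies in their span.

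Choose $\beta$ so that $H_d\beta_{[d]}$ vanishes exactly on $W_d$, and replace $\alpha$ by $\beta$ in (5). For $v\in W_d$, choose $d'$ with $v\notin W_{d'}$. The corresponding form is a nonzero multiple of $F(\xi)_{vd}$. These $\sum_dn_d$ forms and any two coordinates are independent. The minors that witness this are nonzero integer polynomials in $\beta$, so they do not vanish at a generic $\alpha$. □

### B.2 Conditions (R0) and (R1)

Since $\lambda>\mu_1$, w.h.p. the columns of $H_d$ together with a fixed set of $Dr_0+1$ columns of $H_{d'}$ are independent. This gives (R0).

Fix one generic $\alpha$. Let $\mathcal E$ be the space of pairs $u=(\xi,B)$, where $\xi\in\mathbb R^M_0$ and $B$ has zero diagonal. For a row vector $h\in\mathbb R^M$, put

$$x(h)=hA(\alpha),\qquad \dot x(h,u)=hA(\xi)+x(h)B,\qquad \omega_{h,d}(u)=x_1\dot x_d-x_d\dot x_1\quad(d\ge2).$$

We write $\omega_{v,d}$ when $h$ is the row of site $v$. We say that $h$ *detects* $u$ when $x(h)\wedge\dot x(h,u)\ne0$. When $x_1\neq0$, this means that some $\omega_{h,d}(u)$ is nonzero.

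Every nonzero $u\in\mathcal E$ is detected by some binary $h$. Indeed, if no row with a single one detects $u$, then $B=0$. If in addition no row with two ones detects $u$, then $\xi_e/\alpha_e=\xi_f/\alpha_f$ whenever $\sigma(e)\ne\sigma(f)$. So $\xi\in\mathbb R\alpha\cap\mathbb R_0^M=\{0\}$. Lemma 1(b) therefore applies to the quadratic functions $h\mapsto x(h)\wedge\dot x(h,u)$, for $u$ in any given subspace of $\mathcal E$.

Split the sites into fixed sets $V_0,V_1,V_2,V_3$, each of size $\Omega(M)$, with $\lim|V_0|/M>\lambda^\star$ and $|V_2|\le\min_dm_d/2$. Apply Lemma 2 with $n_d=\lfloor m_d-\sqrt M\rfloor$. The elements that $V_0$ does not detect form a subspace of dimension $O(\sqrt M)$. By Lemma 1(b), w.h.p. $V_1$ detects all its nonzero elements. Hence

$$\text{the forms }\omega_{v,d}\text{ with }v\in V_0\cup V_1\text{ span }\mathcal E^*.\tag{6}$$

Every matrix $F(\xi)+FB$ can be written as $tF+F(\xi')+FB'$, where $(\xi',B')\in\mathcal E$ and $B'$ is the off-diagonal part of $B$. Under the hypothesis of (R1), no site detects $(\xi',B')$. By (6) this pair is zero, so $B$ is diagonal and $\gamma=-t\mathbf 1$. This proves (R1).

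### B.3 Condition (R2)

Put $r=2D^2$, $k=3(r+1)$, $s=(k+1)D$ and $K=5s^2$.

**Coordinates from sites.** W.h.p. the rows of every $H_d$ in $V_2$ are independent. Then the forms $\omega_{v,d}$ with $v\in V_2$ are independent. To see this, note that they all vanish at $(\alpha,0)$, so a relation among them holds at every $(\xi,0)$. Taking $\xi$ supported on $S_d$ shows that the coefficients with index $d$ vanish.

By (6), we can extend these forms to a basis $\omega_1,\dots,\omega_n$ of $\mathcal E^*$ with forms of sites in $V_0\cup V_1$. For $I\subseteq[n]$ with $|I|=k$, put

$$\mathcal E_I=\{u:\omega_i(u)=0\text{ for all }i\notin I\}.$$

Call $(\xi,B)\in\mathcal E$ *concentrated* when $\xi_e/\alpha_e$ depends only on $\sigma(e)$ outside some set $R$ of at most $K$ units. For fixed $R$, these elements form a space of bounded dimension. Split $V_2$ into $k+1$ groups of size $\Omega(M)$. By Lemma 1(b) and a union bound over $R$, w.h.p. every group detects every nonzero concentrated element. For each $I$, some group contributes no form to $I$, and that group detects no element of $\mathcal E_I$. So no $\mathcal E_I$ contains a nonzero concentrated element.

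**The remaining sites lie on no cubic.** Put $\tau_h=\sum_{d\ge2}\omega_{h,d}$. We claim that w.h.p.

$$\text{for every }I,\text{ no nonzero cubic form on }\mathcal E_I^*\text{ vanishes at all }\tau_v|_{\mathcal E_I},\ v\in V_3.\tag{7}$$

Condition on the rows outside $V_3$. Fix $I$ and a basis $u^i=(\xi^i,B^i)$, $i\in[k]$, of $\mathcal E_I$. The vector $\theta(h)=(\tau_h(u^i))_i$ is a quadratic function of the linear image

$$\Phi(h)=\big(hA(\alpha),\,hA(\xi^1),\dots,hA(\xi^k)\big)\in\mathbb R^s .$$

Let $P$ be a cubic form with $P(\theta(h))=0$ for all binary $h$. We show that $P=0$. Lemma 1(b) and a union bound over the at most $n^k$ sets $I$ then give (7).

Write $P\circ\theta=\Psi\circ\Phi$ with $\deg\Psi\le6$. Take the images under $\Phi$ of the $M$ coordinate vectors, and repeatedly remove a basis of the span of those that remain. The ranks do not increase. After at most $5s$ rounds, there are therefore six consecutive rounds of equal rank. Let $R$ be the units removed before these six rounds, so that $|R|\le K$. The six rounds give disjoint bases of the space $\mathcal W=\Phi(\mathbb R^{[M]\setminus R})$, and $\Psi$ vanishes at all their subset sums.

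Suppose that $\Psi|_{\mathcal W}$ has degree $j\ge1$. Take its $j$-fold difference at zero, with one increment from each of $j$ bases. This difference is zero, and it equals $j!$ times the polarization of the top-degree part at those increments. So the top-degree part vanishes, a contradiction. As $\Psi(0)=0$, we conclude that $P(\theta(h))=0$ for all *real* $h$ supported outside $R$.

Put $y=(1-D,1,\dots,1)^\top$. On these $h$, consider the linear map

$$h\mapsto\big(hA(\alpha),\ (hA(\xi^i)y)_i\big)\in\mathbb R^{D+k}.$$

A linear relation among its components reads $z_{\sigma(e)}\alpha_e+y_{\sigma(e)}\sum_ia_i\xi^i_e=0$ for all $e\notin R$. It makes $\sum_ia_iu^i$ concentrated, so $a=0$. Then $z=0$, because every mode has a unit outside $R$. The map is therefore onto. When $x(h)=(1,\dots,1)$, we have $\theta(h)_i=hA(\xi^i)y+x(h)B^iy$. Hence $\theta$ takes every value in $\mathbb R^k$, and $P=0$. This proves (7).

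**From cubics to constant gains.** Let $Y$ and $\gamma$ be as in (R2). Identify $Y$ with $Y\times\{0\}\subseteq\mathcal E$, which has codimension at most $r$. For $u\in Y$, write

$$\operatorname{diag}(\gamma(u))F(u)=\operatorname{diag}(\gamma')F+F(\zeta)+FB,\qquad Q(u):=(\zeta,B)\in\mathcal E.$$

Row $v$ of this identity gives

$$\omega_{v,d}(Q(u))=\gamma_v(u)\,\omega_{v,d}(u)\qquad\text{for all }v,d.\tag{8}$$

Applied to the basis forms, (8) shows that $Q$ is a homogeneous quadratic map that sends $Y_I=Y\cap\mathcal E_I$ into $\mathcal E_I$. Summed over $d$, it shows that $\tau_v(u)=0$ implies $\tau_v(Q(u))=0$.

We have $\dim Y_I\ge k-r\ge2$. For independent $a,b\in Y_I$, the cubic form

$$\phi\mapsto\phi\big(Q(\phi(b)a-\phi(a)b)\big),\qquad\phi\in\mathcal E_I^*,$$

vanishes at every $\tau_v$. By (7) it is zero. Thus $\phi(Q(a))=0$ whenever $\phi(a)=0\ne\phi(b)$, and so $Q(a)\in\mathbb Ra$.

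Let $v(i)$ be the site of $\omega_i$. By (8), each cubic form $\omega_i\omega_j(\gamma_{v(i)}-\gamma_{v(j)})$ now vanishes on every $Y_I$. In the coordinates $\omega_1,\dots,\omega_n$, the vectors of a reduced echelon basis of $Y$ have at most $r+1$ nonzero entries. Any three of them therefore lie in one $Y_I$. So the cubic form vanishes on all of $Y$.

A product of linear forms vanishes only if a factor does. Hence the forms $\gamma_{v(i)}$ with $\omega_i|_Y\ne0$ all equal one form $\kappa$, and $Q(u)=\kappa(u)u$. By (8), $(\gamma_v-\kappa)\,\omega_{v,d}=0$ on $Y$ for all $v$ and $d$. So $\gamma_v=\kappa$ at every moved site, which is (R2).

**All generic amplitudes.** Besides the positivity of $F$, the deductions of (R1) and (R2) use only that $\omega_1,\dots,\omega_n$ is a basis and that (7) holds. Both are rank conditions on matrices over $\mathbb Q(\alpha)$. If they hold for one generic $\alpha$, they hold for all.

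### B.4 Condition (R3)

We work modulo a large fixed prime. One mode restricts the gains to a short list, and a second mode, which is independent of the first, tests that list.

**Constants.** Fix $\epsilon\in(0,1-q)$ with $m_d\le(1-\epsilon)L$ for all $d$ and all large $M$. Put $k=\lceil2/\epsilon\rceil$. Choose $j$ with $q^j\le\epsilon/4$, and then an odd prime $\ell$ with $\ell^{\epsilon/2}\ge2^{jk+5}$. Put

$$\rho=\max_{0<t<\ell}\big|1-p+pe^{2\pi\mathrm it/\ell}\big|<1,$$

and choose $K$ with $\rho^K\le\ell^{-k}$. Call a vector over $\mathbb F_\ell$ *sparse* when it has at most $K$ nonzero entries, and *dense* otherwise.

Let $G$ have $i\le k$ columns, all of whose nontrivial combinations are dense. For a Bernoulli row $h$ and any $y$, Fourier inversion gives

$$\Pr[hG=y]\le\ell^{-i}+\rho^K\le2\ell^{-i}.\tag{9}$$

**Three typical properties.** The following hold w.h.p. for every $d$.

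(P1) *On every set of at most $(j+2)K$ units, every binary pattern occurs at some site. For any $i\le j$ independent sparse vectors $a$, the vectors $H_da$ have at most $(q^i+o(1))L$ common zeros.*

By Hoeffding's inequality and a union bound, the frequencies of all such patterns converge uniformly to their probabilities. The second statement then follows from Lemma 1(a), applied on the union of the supports.

(P2) *For every nonzero $a\in\mathbb F_\ell^{m_d}$, the vector $H_da$ has more than $\epsilon L/2$ nonzero entries.*

For sparse $a$ this follows from (P1). By (9), the expected number of dense exceptions is at most $\ell^{(1-\epsilon)L}\,2^L(2/\ell)^{(1-\epsilon/2)L}\le(4\ell^{-\epsilon/2})^L$.

(P3) *If $G$ has $k$ columns and every row of $H_dG$ is a multiple of a binary vector, then some nontrivial combination of the columns of $G$ is sparse.*

There are at most $2^k\ell$ possible rows. By (9), the expected number of exceptions is at most $\ell^{k(1-\epsilon)L}(2^{k+1}\ell^{1-k})^L\le(2^{k+1}/\ell)^L$.

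**Few gains are admissible.** Let $\circ$ denote the entrywise product. Call $w\in\mathbb F_\ell^L$ *admissible for $d$* when there is a binary matrix with $L$ distinct rows such that $w\circ b\in H_d\mathbb F_\ell^{m_d}$ for each of its columns $b$. We claim that, when $H_d$ satisfies (P1) and (P3), the number of such $w$ is at most

$$\big(2^{jk+2}\ell^{\epsilon/2}\big)^L.\tag{10}$$

Let $R_0$ be the support of $w$. While $i<j$ and $|R_i|\ge2^k$, proceed as follows. By Lemma 1(a), the binary matrix has $k$ columns that are independent on $R_i$. By (P3), some nontrivial combination $z^{i+1}$ of them satisfies $w\circ z^{i+1}=H_da^{i+1}$ with $a^{i+1}$ sparse. Put $R_{i+1}=\{v\in R_i:z_v^{i+1}=0\}$.

The vector $H_da^{i+1}$ is nonzero somewhere on $R_i$, where its predecessors vanish. So the vectors $a^1,a^2,\dots$ are independent. By (P1) or by the stopping rule, the last set $R$ has at most $\epsilon L/2$ sites.

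The pairs $(z^i,a^i)$ determine $w$ wherever some $z^i$ is nonzero. At the other sites outside $R$, $w$ is zero. There are at most $2^{jkL}L^{O(1)}$ choices of the pairs, $2^L$ choices of $R$, and $\ell^{\epsilon L/2}$ choices of $w$ on $R$. This proves (10).

Now let $d'\neq d$ and condition on $H_d$. Consider the triples $(w,b,a)$ with $w$ admissible for $d$, $b$ binary, $a$ dense and $H_{d'}a=w\circ b$. By (9) and (10), their expected number is at most

$$\big(2^{jk+2}\ell^{\epsilon/2}\cdot2\cdot\ell^{1-\epsilon}\cdot2/\ell\big)^L\le2^{-L}.$$

So w.h.p. there is no such triple for any $d\ne d'$. Call this property (P4).

**Recovering the columns.** Let $\hat H_d$ and $c$ be as in (R3). The real vectors $w$ for which $\operatorname{diag}(w)\hat H_d$ has its columns in $U_d$, for all $d$, form a rational subspace. It contains $(1/c_v)_v$, so it contains an integer vector $w$ with nonzero entries whose greatest common divisor is one. Thus

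$$\operatorname{diag}(w)\hat H_d=H_dG_d\tag{11}$$

with $G_d$ rational and invertible. The rows of $H_d$ are nonzero and pairwise nonproportional, so those of $\hat H_d$ are nonzero and distinct. By (P2), $H_d$ has a maximal minor prime to $\ell$. We may therefore reduce (11) modulo $\ell$, and we mark reductions by bars.

The vector $\bar w$ is nonzero and admissible for every $d$. Every $\bar G_d$ is nonzero, because $\hat H_d$ has no zero row. By (P4) and $D\geq2$, all columns of all $\bar G_d$ are sparse.

Let $a$ be a nonzero column of $\bar G_d$. For some $d'\ne d$, take a column $a'$ of $\bar G_{d'}$ with an entry $\eta\ne0$. By (P1), there are sites $v$ at which $(H_{d'}a')_v=\eta$ and $(H_da)_v$ is any prescribed subset sum of $a$. At such sites $\bar w_v=\eta$, so every subset sum of $a$ lies in $\{0,\eta\}$. Since $2\eta\notin\{0,\eta\}$, the vector $a$ has exactly one nonzero entry.

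Let $V^*$ be the support of $\bar w$. We have shown that, on $V^*$, each column of $\hat H_d$ is either zero or equal to a unit of $S_d$ contained in $V^*$. Let $S^*$ be the set of units that arise. It is nonempty, so $|V^*|>\epsilon L/2$ by (P2). The rows of $\hat H_d$ are distinct, so $2^{|S^*|}\ge|V^*|$, and $|S^*|\ge j$ for large $M$.

The sites outside $V^*$ avoid all units of $S^*$, so by (P1) there are at most $\epsilon L/2$ of them. By (P2), $H_d$ has rank $m_d$ on $V^*$ over $\mathbb F_\ell$, and hence over $\mathbb Q$. By (11), so does $\hat H_d$ over $\mathbb Q$. Hence every unit of $S_d$ arises exactly once. These units cover all sites, so $V^*=[L]$. This proves (R3). □

### B.5 Below the threshold

Let $\lambda<\lambda^\star$ and put $J_t=I+tE_{21}$. By the converse to (1), it suffices to construct the required factors.

**The case $\lambda<\mu_1$.** W.h.p. $H_1$ has rank $L<m_1$. Choose $\zeta$ with $H_1\zeta=F_{\cdot2}$. For small $t$, replacing $\alpha_{[1]}$ by $\alpha_{[1]}+t\zeta$ keeps the amplitudes positive and gives the factor $FJ_t$. To remove a unit, move $\alpha_{[1]}$ along the kernel of $H_1$ until a coordinate vanishes. This leaves $F$ unchanged.

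**The case $\mu_1\le\lambda<1/(D-1)$.** Here $\sum_d\min(L,m_d-\sqrt M)=M-o(M)$. We can therefore apply Lemma 2 with $V_0=[L]$ and $\sum_dn_d=(D-1)L$. The differentials at $\alpha$ of the $(D-1)L$ ratios $F(\alpha')_{vd}/F(\alpha')_{v1}$, $d\geq2$, have the same span as the forms (5). So the ratios define a submersion at $\alpha$. For small $t$, some positive $\hat\alpha$ then reproduces the ratios of $FJ_t$. This means that $F(\hat\alpha)=\operatorname{diag}(c)FJ_t$ with $c>0$.

The common kernel of the forms (5) contains $\alpha$. By Lemma 2, any two coordinates are independent on this kernel. It therefore contains a vector $\zeta$ whose ratios $\zeta_e/\alpha_e$ are distinct. The vector $\hat\alpha=\zeta-\min_e(\zeta_e/\alpha_e)\,\alpha$ lies in the kernel, is nonnegative, and has exactly one zero. Every site belongs to at least two units, so $F(\hat\alpha)=\operatorname{diag}(c)F$ with $c>0$. This factor has $M-1$ units. □

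## C PROOFS FOR SECTIONS 4.1 AND 5

**Proof of Theorem 3.** A zero row or a decomposition of $F$ would give a nonconstant $c$ that violates the hypothesis. So (1) applies. The span of $H\Delta H^\top$ is that of $H$. Hence $\hat H=HO$ with $O$ rational and invertible, and the hypothesis makes $c$ a constant. Cancelling $H$ gives $O\hat A=cAJ$, where $A=A(\alpha)$.

Fix a competing mode $i$, and let $P$ be the coordinate projection onto its units. Then $P\hat A=\hat AE_{ii}$. The rational matrix $\Pi=OPO^{-1}$ therefore satisfies $\Pi A=AB$ with $B=JE_{ii}J^{-1}$. For $d\ne d'$ and $e\in S_{d'}$, this reads

$$\sum_{f\in S_d}\Pi_{ef}\alpha_f=\alpha_eB_{d'd}.$$

Two distinct units $e,e'\in S_{d'}$ give

$$\alpha_{e'}\sum_{f\in S_d}\Pi_{ef}\alpha_f=\alpha_e\sum_{f\in S_d}\Pi_{e'f}\alpha_f.$$

The monomials in this identity are distinct, so genericity forces their coefficients to vanish. Thus $B$ is diagonal. It has rank one, and column $i$ of $J$ spans its range. That column has a single nonzero entry. This holds for every $i$, so $J$ is monomial. □

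**Proof of Proposition 1.** For (a), expand each number $(F_{v1}+F_{v2})/b\in[0,1]$ in binary and keep $m_1$ digits. Replace the units of mode one by the sets of sites whose $i$-th digit is one, with amplitudes $2^{-i}b$, and discard empty sets. The error is at most $2^{-m_1}b$. If all amplitudes equal one, then $F_{v1}+F_{v2}$ is an integer of size at most $M<2^{m_1}$. Its binary digits, with amplitudes $1,2,4,\dots$, represent it exactly.

For (b), row $e\in S_2$ of $A(\alpha)J_1$ has two entries equal to $\alpha_e$. The same row of any competing $\hat A$ has at most one nonzero entry. Hence $\|\hat A-A(\alpha)J_1\|_F\ge\|\alpha_{[2]}\|_2$, and multiplying by $H$ gives the claim. □

**The divergence bound.** Couple the two models by $\hat Z=J_1^{-1}Z$, so that $\hat Z_1=Z_1$. Given $Z$, they are Gaussian with identity covariance, and their means differ by at most $2^{-m_1}b\,|Z_1^{(t)}|$ at each site and time. The expected conditional divergence is at most $NTLb^24^{-m_1}/2$. Discarding $Z$ cannot increase it. □
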